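# Deterministic Distributed Optimization for Overparameterized Problems: Communication Grows with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. [2022] showed that $K$ agents can fit an overparameterized linear model to $N$ samples with a number of bits that is nearly independent of the dimension $D$. Their lower bound is for deterministic protocols, but their algorithm uses a shared random sketch. We ask what deterministic protocols can achieve. We prove that reaching training loss $\epsilon$ requires $\Omega(KD\log(1/\epsilon))$ bits once each agent holds polylogarithmically many (in $1/\epsilon$) samples, however large $D/N$ is. The bound holds for data matrices of condition number at most 3, for outputs of any norm, and with free broadcast. Quantized gradient descent on all $D$ coordinates is therefore optimal up to a factor $O(\log K)$. We also show that the bound fails when agents hold $o(\log(1/\epsilon))$ samples, for fixed $K$.

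## 1 Introduction

An overparameterized model has many interpolating solutions, and a distributed algorithm needs to find only one. Song et al. [2022] exploit this freedom by restricting the model to a random subspace of dimension $O(N)$. For well-conditioned least squares, each agent then transmits $O(N\log D\log(1/\epsilon))$ bits. They compare this with a lower bound of order $KN\log(N/\epsilon)$ in total, proved for deterministic protocols.

The two results concern different models. A random subspace works for each data set with high probability, but any fixed subspace is orthogonal to some data sets. A deterministic protocol could still look for a good subspace interactively, or find an interpolator in some other way. This leads to our question.

> **(Q)** How many bits does a *deterministic* protocol need to interpolate well-conditioned data when $D\gg N$? Does overparameterization save anything over sending full gradients?

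**Related Works.** Tsitsiklis and Luo [1987] and Korhonen and Alistarh [2021] prove lower bounds of order $D\log(1/\epsilon)$ and $KD\log(1/\epsilon)$ for quadratics. They pack the possible locations of a unique minimizer, and their local losses $\|\theta-x_k\|^2$ amount to $D$ samples per agent. The hard linear systems of Vempala et al. [2020] and Ghadiri et al. [2024] also have $\Omega(D)$ equations. Such packings are unavailable when $D\gg N$, since $\lfloor D/N\rfloor$ generic instances share a solution.

Deterministically distinguishing equal sign vectors from orthogonal ones takes $\Omega(D)$ bits [Buhrman et al., 1998, using Frankl and Rödl, 1987]. This is the idea behind the case of two samples and constant accuracy, but it gives no factor $\log(1/\epsilon)$. Our adversary follows the lifting theorem for Equality of Loff and Mukhopadhyay [2019], and our notion of thickness descends from Raz and McKenzie [1999]. In those works the adversary treats coordinate blocks one at a time. Here a protocol can probe any linear combination of rows, and the final instance must be well conditioned in operator norm. The proof is mainly about these two difficulties.

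**Contributions.** Let $n=N/K$ be the number of samples per agent.

**(i)** We prove the lower bound $\Omega(KD\min\{\log(1/\epsilon),n^c\})$ for an absolute constant $c>0$ (Theorem 3.1). The deterministic complexity of the overparameterized class of Song et al. is thus linear in $D$ at least, and the randomness in their algorithm cannot be removed.

**(ii)** Two simple algorithms (Theorem 4.1) show that the bound is tight up to $O(\log K)$ when $n\ge(\log(1/\epsilon))^{1/c}$, and that $n^c$ cannot be improved beyond $n$ for fixed $K$.

## 2 The System Model

Agent $k\in[K]$ holds $A_k\in\mathbb R^{n\times D}$ and $b_k\in\mathbb R^n$. With $A=[A_1;\dots;A_K]$ and $b=[b_1;\dots;b_K]$, the loss is
$$f(\theta)=\sum_{k=1}^K f_k(\theta),\qquad f_k(\theta)=\tfrac12\|A_k\theta-b_k\|^2 .$$
Matrix norms are operator norms, and logarithms are natural unless marked.

**Definition 1 (Well-conditioned interpolation).** The class $\mathcal C_{\rm ls}$ consists of all $(A,b)$ with $N\le D$ such that $\|b\|\le1$ and all $N$ singular values of $A$ lie in $[1/2,3/2]$.

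This is a subclass of the class $\mathcal C_{\rm op}$ of Song et al., and each instance has minimum loss zero.

**Definition 2 (Communication complexity).** In a deterministic *blackboard* protocol, the transcript so far determines which agent speaks next. That agent writes one public bit, a Borel function of its data and the transcript. The final transcript determines the output $\theta\in\mathbb R^D$. Let $M_{\rm bb}(\epsilon)$ be the least worst-case number of bits needed to guarantee $f(\theta)\le\epsilon$ on $\mathcal C_{\rm ls}$. Define $M_{\rm co}(\epsilon)$ likewise for the *coordinator* model, where agents exchange private messages with a server that outputs $\theta$.

Writing all messages on the blackboard gives $M_{\rm bb}\le M_{\rm co}$.

## 3 Communication Complexity Lower Bound

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that for all $K\ge2$, $n\ge1$, $D\ge CN$ and $0<\epsilon\le1/20$,*
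$$M_{\rm bb}(\epsilon)\ \ge\ c\,KD\,\min\{\log(1/\epsilon),\,n^{c}\}.$$

The proof is in Appendices A–C. Its outline is as follows.

We pair the agents and give the two members of a pair identical features but different labels. This input is infeasible, so a correct protocol has to rule it out. An adversary keeps the two feature matrices equal along a subspace $Y$ of row combinations. Whenever the pair has sent a small constant times $D$ bits, the adversary *splits*: it shrinks $Y$ and lets the matrices differ in the discarded directions.

Each split shrinks the label conflict in $Y$ by a constant factor on average. It also fixes noisy copies of the separated rows, which later certify that the transcript comes from a well-conditioned input. Fixing these copies leaks information about the rows that remain equal. A schedule of splits of different sizes keeps the leak under control.

**Corollary 3.2.** *Assume the conditions of Theorem 3.1 and $\epsilon\le1/40$. Suppose a protocol uses $\varrho$ public random bits, sends at most $T$ bits, and succeeds with positive probability on each instance. Then*
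$$2^{\varrho}\big(T+K\lceil\log_2(K+2)\rceil\big)\ge cKD\min\{\log(1/(2\epsilon)),n^c\}.$$

For $n^c\ge\log(1/\epsilon)$, attaining the communication cost of Song et al. therefore takes at least $\log_2(D/N)-\log_2\log D-O(1)$ random bits.

## 4 Algorithms Approaching the Lower Bound

**Theorem 4.1.** *For $K\ge2$ and $\epsilon\le1/20$,*
$$M_{\rm co}(\epsilon)=O\big(KD\log K\,\log(1/\epsilon)\big),\qquad M_{\rm bb}(\epsilon)=O\big((ND+N\log(1/\epsilon))\log K\big).$$

The first algorithm is gradient descent with two-stage quantization, as in Korhonen and Alistarh [2021]. The second publishes a coarse copy of $A$ and then runs classical iterative refinement. Both are analyzed in Appendix D.

For fixed $K$, $D\ge CN$ and $n\ge(\log(1/\epsilon))^{1/c}$, the answer to **(Q)** is therefore $\Theta(D\log(1/\epsilon))$ in both models, the same order as for problems with a unique minimizer. If instead $n=o(\log(1/\epsilon))$ and $n=o(D)$, the second algorithm uses $o(D\log(1/\epsilon))$ bits.

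Two gaps remain: the factor $\log K$, and the exponent of $n$. Our proof gives exponent $1/300$, which we have not optimized.

## A Notation and Useful Lemmas

### A.1 Additional Notation

Fix integers $m\ge1$ and $d\ge\max\{m^{10},10^{9}\}$, and set
$$w=\lfloor10^{-6}d\rfloor,\qquad \ell=m^7,\qquad \rho=0.96,\qquad \sigma=0.28 .$$
Note that $\rho^2+\sigma^2=1$.

For subspaces $F\subseteq Y\subseteq\mathbb R^m$, write $|F|$ for the dimension and $Y\ominus F$ for the orthogonal complement of $F$ in $Y$. We identify a unit vector with its span. Let $\mathbb M_Y$ be the space of $m\times d$ matrices with columns in $Y$. A subscript $F$ denotes projection onto $F$ for a vector or matrix, and the corresponding marginal for a law. The standard Gaussian law on any of these spaces is $\gamma$.

For $Z\in\mathbb M_Y$ and an independent $G\sim\gamma$, define the version of $Z$ with noise along $F$ by
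$$Z^F=Z_{Y\ominus F}+\rho Z_F+\sigma G_F .$$
For a law $Q$, define
$$\mathrm{def}(Q)=\mathrm{KL}(Q\|\gamma),\qquad \mathrm{def}_Q(X\mid W)=\mathbb E_Q\,\mathrm{KL}(Q_{X|W}\|\gamma),\qquad \Delta_Q(F)=\mathrm{def}_Q(Z_F\mid Z_{Y\ominus F}).$$
We use five standard facts.

**(F1)** Deficiency obeys the chain rule, and $\mathrm{def}(X\mid W,W')=\mathrm{def}(X\mid W)+I(X;W'\mid W)$. Hence $\Delta_Q$ is increasing, and subadditive over orthogonal sums.

**(F2)** If $Z\sim Q$, then $\mathrm{def}(Z^F)\le\mathrm{def}(Q)-\sigma^2\Delta_Q(F)$. This is the Ornstein–Uhlenbeck entropy decay $\mathrm{def}(\rho X+\sigma G)\le\rho^2\,\mathrm{def}(X)$ [Bakry et al., 2014, Ch. 5], applied conditionally on $Z_{Y\ominus F}$.

**(F3)** Let $\iota$ be the log-density, relative to $\gamma$, of $X$ given $W$ under $P$. If $\mathrm{KL}(Q\|P)<\infty$, then
$$\mathbb E_Q\iota\le\mathrm{def}_Q(X\mid W)\le\mathbb E_Q\iota+\mathrm{KL}(Q\|P).$$

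**(F4)** (Donsker–Varadhan) $\log\mathbb E_Pe^{g}=\sup_Q\{\mathbb E_Qg-\mathrm{KL}(Q\|P)\}$.

**(F5)** If $L=\log(dQ/dP)$, then $\mathbb E_QL^-\le1$. Hence $Q(L>\lambda(\mathbb E_QL+1))\le1/\lambda$.

**Definition 3 (Thickness).** A law $P$ on $\mathbb M_Y$ is *$(\delta,h)$-thick* if for all laws $Q$ and all subspaces $F\subseteq Y$,
$$\Delta_Q(F)\le\delta|F|+h+2\,\mathrm{KL}(Q\|P).$$

The law $\gamma$ is $(0,0)$-thick.

### A.2 Useful Lemmas

**Lemma A.1.** *If $P$ is $(\delta,h)$-thick on $\mathbb M_Y$, $Y'\subseteq Y$, and $P'\le e^aP_{Y'}$ is a law on $\mathbb M_{Y'}$, then $P'$ is $(\delta,h+2a)$-thick.*

*Proof.* Extend a law $Q$ on $\mathbb M_{Y'}$ to a law $\hat Q$ on $\mathbb M_Y$ using the conditional law of $P$ given $Z_{Y'}$. Then $\mathrm{KL}(\hat Q\|P)=\mathrm{KL}(Q\|P_{Y'})\le\mathrm{KL}(Q\|P')+a$. By (F1), $\Delta_Q(F)\le\Delta_{\hat Q}(F)$. ∎

**Lemma A.2.** *Let $Z\sim P$, where $P$ is $(w,4w)$-thick on $\mathbb M_Y$. Let $E\subseteq Y$, $t=\rho Z_E+\sigma G_E$ and $Z'=Z_{Y\ominus E}$. Suppose $\bar t\in\mathbb M_E$ is conditionally independent of $(Z,G)$ given $Z'$. Then, with probability at least $1-e^{-2w}$,*
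$$\|t\bar t^{\top}\|\le0.01\sqrt d\,\|\bar t\|.\tag{1}$$

*Proof.* Fix unit vectors $y,y'\in E$. Let $p$ be the density, relative to $\gamma$, of $y^\top Z$ given $Z'$. By (F3) and (F1),
$$\mathbb E_Q\log p\le\Delta_Q(y)\le5w+2\,\mathrm{KL}(Q\|P).$$
So (F4) gives $\mathbb E_P\,p^{1/2}\le e^{5w/2}$.

Consider the event $y^\top t\bar t^\top y'>0.005\sqrt d\|\bar t\|$. If $y^\top Z$ were standard Gaussian and independent of $(Z',\bar t)$, its probability would be at most $e^{-0.005^2d/2}\le e^{-12.5w}$. By Hölder's inequality with exponents $3/2$ and $3$, its true probability is at most $e^{5w/3}e^{-12.5w/3}=e^{-2.5w}$.

Now let $y,y'$ range over a $1/4$-net of the unit sphere of $E$, of size at most $9^m$. The operator norm is at most twice the maximum over the net, and $81^m\le e^{w/2}$. ∎

**Lemma A.3.** *For each $F\subseteq Y$ there are random orthogonal subspaces $F_1,F_2\subseteq Y$, of fixed dimensions at most $|F|$, such that $F\subseteq F_1\oplus F_2$. Each $F_i$ has relative entropy at most $m^3$ with respect to the uniform law on its Grassmannian.*

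*Proof.* Put $k=|F|$. If $2k\ge|Y|$, split $Y$ uniformly into parts of dimensions $\lfloor|Y|/2\rfloor$ and $\lceil|Y|/2\rceil$.

Otherwise choose a uniform $2k$-dimensional $W$ with $F\subseteq W\subseteq Y$, and split it uniformly into two $k$-dimensional parts. The relative entropy of $F_i$ does not depend on $F$. So we may take $F$ uniform and compare $(F,F_i)$ with two independent uniform subspaces.

Both pairs are the spans of the first $k$ and last $k$ columns of a product $OR$. Here $O:\mathbb R^{2k}\to Y$ is a uniform isometry, and $R$ is an independent triangular QR factor of a Gaussian matrix. That Gaussian matrix is $2k\times2k$ for the first pair and $|Y|\times2k$ for the second.

By the Bartlett decomposition, the two laws of $R$ differ only in their $2k$ independent diagonal entries. The squares of these are $\chi^2_a$ and $\chi^2_{a'}$ respectively, with $a\ge1$ and $a'-a=|Y|-2k$. With $\psi$ the digamma function,
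$$\mathrm{KL}(\chi^2_a\|\chi^2_{a'})=\log\frac{\Gamma(a'/2)}{\Gamma(a/2)}-\frac{a'-a}{2}\psi(a/2)\le\frac{\psi'(1/2)}8(a'-a)^2\le m^2 .$$
Sum over the diagonal and apply data processing. ∎

## B The Splitting Lemma

**Lemma B.1.** *Let $m\ge1000$ and $\beta\in\mathbb R^m$. Let $P\le e^{md}\gamma$ be a law on $\mathbb M_Y$ that is both $(w,4w)$-thick and $(\delta,h)$-thick, where $d/m^2\le\delta\le h$ and $|Y|\ge2h/\delta$. Then there are a decomposition $Y=E\oplus Y'$ and a random triple $(t,\bar t,Z')\in\mathbb M_E\times\mathbb M_E\times\mathbb M_{Y'}$ such that:*

- **(a)** *$|E|\le6h/\delta$ and $\|\beta_{Y'}\|^2\ge\frac{\delta}{2h}\|\beta_Y\|^2$.*
- **(b)** *The laws of $t+Z'$ and $\bar t+Z'$ are each at most $e^\ell$ times the law of $Z^E$, where $Z\sim P$.*
- **(c)** *Inequality (1) holds almost surely.*
- **(d)** *For almost every $(t,\bar t)$, the conditional law $P'$ of $Z'$ is $(700\delta,0)$-thick, and $P'\le e^{201h}P_{Y'}$.*

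*Proof.* Let $\mathbb P=P\otimes\gamma$ be the law of $(Z,G)$, and put $\tau=d/m^5$. Note that $\delta\ge m^8$ and $\tau m^3\le\delta$.

**Step 1: We reserve a direction $e$ that carries part of $\beta$.** Let $r=\lceil h/\delta\rceil\le2h/\delta$. Choose orthonormal $e_1,\dots,e_r\in Y$ with $\langle e_i,\beta\rangle=\|\beta_Y\|/\sqrt r$, and let $L$ be their span. Add noise along $e_1,\dots,e_r$ in turn. The total drop in deficiency is at most $\Delta_P(L)\le2\delta r$.

By (F2), the $i$th drop is at least $\sigma^2$ times the deficiency of $Z_{e_i}$ given the current values of the other rows. Adding more noise to those rows can only lower this conditional deficiency. So for some $e=e_i$ and $E_0=L\ominus e$,
$$\mathrm{def}\big(Z_e\mid (Z^{E_0})_{Y\ominus e}\big)\le2\delta/\sigma^2\le26\delta .$$
Let $\iota$ be the corresponding conditional log-density. By (F5), the event $\mathcal E=\{\iota\le54\delta\}$ has probability at least $1/2$. It depends only on $(Z,G_{E_0})$. Put $R=\mathbb P(\cdot\mid\mathcal E)$.

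**Step 2: We choose $E$.** For $E_0\subseteq E\subseteq Y\ominus e$, let $R_E$ be the law of $Z^E$ under $R$. Define
$$\Phi(E)=\min_Q\{\mathrm{def}(Q)+\tau\,\mathrm{KL}(Q\|R_E)\}\in[0,md+1].$$
The minimizer $\pi_E$ has density proportional to $(dR_E/d\gamma)^{\tau/(1+\tau)}$. Direct substitution gives
$$\mathrm{def}(Q)+\tau\,\mathrm{KL}(Q\|R_E)=\Phi(E)+(1+\tau)\mathrm{KL}(Q\|\pi_E).\tag{2}$$
Choose $E$ so that $\Phi(E)+2\delta|E|$ is within $\delta$ of its infimum. Put $\pi=\pi_E$ and $Y'=Y\ominus E$. Since $e\in Y'$, the second claim of (a) holds.

Extend $\pi$ to a law $\hat\pi$ of $(Z,G)$ using the conditional law of $R$ given $Z^E$. Then
$$\mathrm{KL}(\hat\pi\|R)=\mathrm{KL}(\pi\|R_E)\le\Phi(E)/\tau\le2m^6,\qquad \mathrm{KL}(\hat\pi\|\mathbb P)\le\delta .\tag{3}$$
The chain rule and the thickness of $P$ give
$$H:=\mathrm{def}_{\hat\pi}(Z_E,G_E\mid Z_{Y'})\le\delta|E|+h+2\delta .$$

Use the law of $Z^{E_0}$ under $\hat\pi$ as a candidate in $\Phi(E_0)$. Its $Y'$-marginal agrees with that of $\pi$. By data processing, its deficiency is at most $\mathrm{def}(\pi)+H$, and its divergence from $R_{E_0}$ is at most $\mathrm{KL}(\pi\|R_E)$. Hence $\Phi(E_0)\le\Phi(E)+H$.

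The choice of $E$ now gives $2\delta|E|\le H+2\delta r-\delta$. Therefore $\delta|E|\le6h$, which proves (a), and $H\le9h$.

**Step 3: We bound $\Delta_Q$ for laws $Q$ near $\pi$.** Let $F\subseteq Y'\ominus e$. Adding noise along $F$ maps $R_E$ to $R_{E\oplus F}$, because $\mathcal E$ does not involve $G_F$. Apply this noise to $Q$ and use the result as a candidate in $\Phi(E\oplus F)$. By (F2), (2) and the choice of $E$,
$$\sigma^2\Delta_Q(F)\le2\delta|F|+\delta+(1+\tau)\mathrm{KL}(Q\|\pi).$$

For the direction $e$, extend $Q$ to $(Z,G)$ as in Step 2. Put $W=((Z^{E_0})_{Y\ominus e},G_{Y\ominus E_0})$. Under $\mathbb P$, the log-density of $Z_e$ given $W$ is still $\iota$. Also, $W$ determines $(Z^E)_{Y\ominus e}$. So (F1), (F3) and (2) give
$$\Delta_Q(e)\le54\delta+\log2+\mathrm{KL}(Q\|R_E)\le55\delta+2\,\mathrm{KL}(Q\|\pi).$$

Every nonzero $F\subseteq Y'$ lies in the sum of $e$ and the projection of $F$ onto $Y'\ominus e$. By subadditivity,
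$$\Delta_Q(F)\le94\delta|F|+28\tau\,\mathrm{KL}(Q\|\pi)\qquad(F\subseteq Y').\tag{4}$$

**Step 4: We take two copies.** Let $\mu$ be the law of $(t,\bar t,Z')$ under which $t+Z'$ and $\bar t+Z'$ both have law $\pi$, and $t,\bar t$ are conditionally independent given $Z'$. Fix $F\subseteq Y'$ and write $g=Z'_F$, $z=Z'_{Y'\ominus F}$. For any law $Q$ of the triple,
$$\begin{aligned}\mathrm{def}_Q(g\mid z,t,\bar t)&=\mathrm{def}_Q(g\mid z,t)+I_Q(g;\bar t\mid z,t)\\&\le\mathrm{def}_Q(g\mid z,t)+I_Q(g;\bar t\mid z)+I_Q(t;\bar t\mid Z')\\&\le\mathrm{def}_Q(g\mid z,t)+\mathrm{def}_Q(g\mid z,\bar t)+\mathrm{KL}(Q\|\mu).\end{aligned}$$
By (4), this is at most $200\delta|F|+60\tau\,\mathrm{KL}(Q\|\mu)$.

Let $\iota_F$ be the log-density of $g$ given $(z,t,\bar t)$ under $\mu$. We compute it for all $F$ from one Borel density of $Z'$ given $(t,\bar t)$. By (F3) and (F4),
$$\mathbb E_\mu\exp\frac{\iota_F-200\delta|F|}{60\tau}\le1 .$$
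Let $u(t,\bar t,Z')$ be this exponential, averaged over uniform $F$ of each dimension and summed over the dimensions $1,\dots,|Y'|$. Then $\mathbb E_\mu u\le m$.

**Step 5: We condition on a good event.** Let $P^*$ be the law of $Z'$ given $(t,\bar t)$ under $\mu$. Consider four conditions:

1. $u\le10m$.
2. $\log(d\pi/dR_E)\le60m^6$ at both $t+Z'$ and $\bar t+Z'$.
3. $\log(dP^*/dP_{Y'})(Z')\le200h$.
4. Inequality (1).

Condition 1 fails with probability at most $0.1$ by Markov's inequality. The same holds for condition 2 by (3) and (F5). It also holds for condition 3 by (F5), since the mean of that log-ratio is
$$I_\mu(Z';t,\bar t)+\mathrm{KL}(\pi_{Y'}\|P_{Y'})\le2\,\mathrm{def}_\mu(t\mid Z')+\delta\le2H+\delta\le19h .$$

Where condition 2 holds, $\pi$ is at most $2e^{60m^6}$ times the law of $Z^E$ under $\mathbb P$. By Lemma A.2, the probability that condition 2 holds and condition 4 fails is at most $2e^{60m^6-2w}\le0.1$.

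So the event $\mathcal G_0$ that all four conditions hold has probability at least $0.6$. The event $\mathcal G=\mathcal G_0\cap\{P^*(\mathcal G_0)\ge0.1\}$ has probability at least $1/2$. We give the triple the law $\mu(\cdot\mid\mathcal G)$.

Claim (c) is immediate, and (b) follows from $4e^{60m^6}\le e^\ell$. The conditional law is $P'=P^*(\cdot\mid\mathcal G_0)$, so $P'\le10e^{200h}P_{Y'}\le e^{201h}P_{Y'}$.

It remains to prove thickness. Fix $(t,\bar t)$, a nonzero $F\subseteq Y'$, and $Q$ with $\mathrm{KL}(Q\|P')<\infty$. Take $F_1,F_2\subseteq Y'$ from Lemma A.3. At every point with $u\le10m$, apply (F4) on the Grassmannian to get
$$\mathbb E_{F_i}\,\iota_{F_i}^+\le200\delta|F|+60\tau\big(m^3+\log(10m+1)\big)\le320\delta|F| .$$
The law $Q$ is concentrated on such points. By (F1) and (F3),
$$\Delta_Q(F)\le\mathbb E\big[\Delta_Q(F_1)+\Delta_Q(F_2)\big]\le640\delta|F|+2\,\mathrm{KL}(Q\|P^*)\le700\delta|F|+2\,\mathrm{KL}(Q\|P').\qquad∎$$

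## C The Proof of Theorem 3.1

Put $\Lambda=1000$. Let $s\ge0$ be the largest integer for which $J=2^s$ and $m=\Lambda^{3s}$ satisfy
$$(8\Lambda^3)^{J-1}<\frac1{16\epsilon},\qquad m^{10}\le n .\tag{5}$$
Both conditions hold for $s=0$, and $J=\Omega(\min\{\log(1/\epsilon),n^{1/300}\})$. Put $d=D-N$, so that $d\ge(C-1)Km^{10}$ and $d\ge D/2$. We take $C$ large enough for the estimates below.

**Step 1: The inputs.** Form $K'=\lfloor K/2\rfloor$ pairs of agents, and fix $\beta\in\mathbb R^m$ with $\|\beta\|^2=1/K'$. In each pair, the first $m$ rows of the two agents are $X/\sqrt d$ and $X'/\sqrt d$. Here $X,X'\in\mathbb R^{m\times d}$ occupy the first $d$ coordinates. The labels of these rows are $\beta$ and $0$ respectively. All other rows are distinct standard basis vectors among the last $N$ coordinates, with label $0$.

Take a correct protocol of cost $M$, extended to all inputs and stopped after $M$ bits. Once the output $\theta$ is determined, let each agent also *report* the integer
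$$\min\{\lceil Kf_k(\theta)/\epsilon\rceil,\,K+1\},$$
using $\lceil\log_2(K+2)\rceil$ bits. On an instance in $\mathcal C_{\rm ls}$, each report is at most $K$ and their sum is at most $2K$. Any input that produces such reports has $f(\theta)\le2\epsilon$.

**Step 2: The adversary.** For each pair, the adversary maintains:

- a subspace $Y$, initially $\mathbb R^m$;
- a law $\nu$ of $(X,X')$, concentrated on inputs consistent with the transcript and satisfying $X_Y=X'_Y=:Z$.

Initially $X=X'\sim\gamma$. Let $P$ denote the law of $Z$. The bits written by a pair are grouped into *phases* of $w$ bits. Write $v(j)$ for the exponent of 2 in $j$. There are three operations.

*Bit.* When a member of the pair speaks, the adversary picks a value that has positive probability under $\nu$, and conditions $\nu$ on it. An unpaired agent answers from its fixed input.

*Split.* After phase $j<J$, the adversary applies Lemma B.1 with
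$$\delta=w\Lambda^{-v(j)-1},\qquad h=4w\Lambda^{v(j)} .$$
Given $(t,\bar t,Z')$, it draws $X$ from its conditional law under $\nu\otimes\gamma$ given $Z^E=t+Z'$. Independently, it draws $X'$ from its conditional law given $Z^E=\bar t+Z'$. It then picks a value of $(t,\bar t)$, replaces $\nu$ by the conditional law of $(X,X')$ given that value, and replaces $Y$ by $Y'$. By (b), the inputs remain consistent with the transcript, and $X_{Y'}=X'_{Y'}=Z'$.

*Closing.* After phase $J$, or when the reports are complete if that comes first, the adversary makes one last split with $E=Y$. Here $t,\bar t$ are independent copies of $Z^Y$, conditioned on (1). If $P$ is $(w,4w)$-thick, Lemma A.2 shows that (b) and (c) hold for this split too.

**Step 3: Choosing the outcomes.** We use the method of conditional expectations. For $\chi\in\{0,1\}^{K'\times J}$, let $T^\chi_p$ be the sum over the past splits $j$ of pair $p$ of $t$ (if $\chi_{pj}=0$) or $\bar t$ (if $\chi_{pj}=1$).

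Sample the pairs independently from their current laws, with fresh noise. Let $\mathbf X$, $\mathbf X'$ and $\mathbf T^\chi$ be the vertical stacks over $p$ of $X$, $X'$ and $T^\chi_p+Z^Y$. Let $S$ be the sum of the probabilities of the events
$$\|\mathbf X-\mathbf T^{0}\|>0.284\sqrt d,\qquad\|\mathbf X'-\mathbf T^{1}\|>0.284\sqrt d,\qquad\|\mathbf T^\chi\mathbf T^{\chi\top}-d\,\mathbf I\|>0.003d\quad(\text{each }\chi),\tag{6}$$
where $0$ and $1$ denote the constant choices of $\chi$.

Let $a_{pj}$ be the number of bits written so far in phase $j$ of pair $p$. Let $q_{pj}$ be the product of their probabilities under $\nu$. With $\#$ the number of splits so far, closings included, define
$$V=e^{\ell(KJ-\#)}S+\sum_{p\le K',\,j\le J}\frac{2^{\,w-a_{pj}}\,e^{-2w}}{q_{pj}} .$$

Initially $\mathbf T^\chi$ is standard Gaussian, and $\mathbf X-\mathbf T^0=\mathbf X'-\mathbf T^1$ has independent $N(0,0.08)$ entries. The singular values of a standard Gaussian $k\times d$ matrix with $k\le d$ lie within $\sqrt k+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ [Davidson and Szarek, 2001]. So each event in (6) has probability at most $2e^{-c_0d}$, for an absolute $c_0>0$. Since $\ell KJ\le Km^8\le d/(C-1)$, we start with $V<1$.

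Suppose a bit is drawn at random according to $\nu$. Then the expectation of $S$ is unchanged, and the expectation of $1/q_{pj}$ at most doubles.

Suppose $(t,\bar t)$ is drawn at random in a split. Each event in (6) depends on the pair through only one of
$$(X,\,T^0_p+Z^Y),\qquad(X',\,T^1_p+Z^Y),\qquad T^\chi_p+Z^Y .$$
By (b), the averaged new law of each of these is at most $e^\ell$ times its old law.

In both cases $V$ does not increase in expectation. The adversary therefore picks outcomes that keep $V<1$, avoiding the null sets in Step 2 and Lemma B.1. In particular, $S<1$ and $q_{pj}\ge e^{-2w}$ throughout.

**Step 4: The hypotheses of the lemmas hold.** We argue by induction on $j$. Say that a stretch of operations has *charge* $a$ if the new $P$ is at most $e^a$ times a marginal of the old one. Charges add. A full or partial phase has charge $2w$. By (d), split $j$ has charge $804w\Lambda^{v(j)}$.

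If $2^v$ divides $j$, the stretch from just after split $j-2^v$ to just before split $j$ has charge at most $2w\Lambda^v$. Here split $0$ means the start. This follows by induction on $v$: two such stretches and the split between them have total charge $808w\Lambda^v\le2w\Lambda^{v+1}$. Taking $v=s$ shows $P\le e^{md}\gamma$ until the closing.

By (d), split $i$ leaves a $(w\Lambda^{-v(i)},0)$-thick law. For $v=v(j)$, either $j-2^v=0$ or $v(j-2^v)>v$. So Lemma A.1 shows that just before split $j$, the law $P$ is $(w\Lambda^{-v-1},4w\Lambda^v)$-thick, as required. Applied to the most recent split, Lemma A.1 shows that $P$ is $(w,4w)$-thick before every split, including the closing.

Lemma B.1 is used only when $s\ge1$. Then $m\ge1000$ and $\delta\ge w\Lambda^{-s}\ge d/m^2$. Also $h/\delta\le4\Lambda^{2s-1}$. By (a), the splits before the closing remove at most $24J\Lambda^{2s-1}$ dimensions, so $|Y|\ge2h/\delta$ at each of them.

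Finally, $\sum_{j<J}v(j)\le J-1$. By (a) and (5), until a pair is closed,
$$\|\beta_Y\|^2\ge\|\beta\|^2\prod_{j<J}\big(8\Lambda^{2v(j)+1}\big)^{-1}\ge\frac{(8\Lambda^3)^{-(J-1)}}{K'}>\frac{16\epsilon}{K'} .\tag{7}$$

**Step 5: The transcript comes from an instance in $\mathcal C_{\rm ls}$.** After all closings, every $Y$ is zero and each $\mathbf T^\chi$ is deterministic. Since $S<1$, there are inputs $\mathbf X,\mathbf X'$, consistent with the transcript, for which no event in (6) occurs.

The subspaces $E$ of all splits of all pairs form an orthogonal decomposition of $\mathbb R^{K'm}$. View $\mathbf T^0\mathbf T^{1\top}$ as a block matrix for this decomposition. Its diagonal blocks are the matrices $t\bar t^\top$. Their norms are at most $0.011d$, by (1) and $\|\bar t\|\le\|\mathbf T^1\|\le1.002\sqrt d$.

For the off-diagonal part we use standard decoupling. Let $\Pi_\chi$ project onto the blocks with $\chi_{pj}=0$. Then
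$$\Pi_\chi\mathbf T^0\mathbf T^{1\top}(\mathbf I-\Pi_\chi)=\Pi_\chi(\mathbf T^\chi\mathbf T^{\chi\top}-d\,\mathbf I)(\mathbf I-\Pi_\chi)$$
has norm at most $0.003d$. Its average over uniform $\chi$ is one quarter of the off-diagonal part. Hence $\|\mathbf T^0\mathbf T^{1\top}\|\le0.023d$.

The singular values of $[\mathbf T^0;\mathbf T^1]/\sqrt d$ therefore lie in $[0.98,1.02]$. The matrix $[\mathbf X;\mathbf X']/\sqrt d$ differs from it by at most $0.284\sqrt2<0.41$ in norm. So the resulting $A$ has singular values in $[1/2,3/2]$, and $\|b\|=1$.

**Step 6: Counting the bits.** By Steps 1 and 5, every input consistent with the final transcript has $f(\theta)\le2\epsilon$.

Call a pair *live* if it was still not closed when the reports were complete. A live pair has inputs, consistent with the transcript, with $X_Y=X'_Y$. The difference of the two residual vectors on these $m$ rows then has projection $-\beta_Y$ onto $Y$. By (7), the pair's loss is at least $\|\beta_Y\|^2/4>4\epsilon/K'$.

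The inputs of different pairs can be chosen independently, so fewer than $K'/2$ pairs are live. Every other pair wrote at least $Jw$ bits. Hence
$$M+K\lceil\log_2(K+2)\rceil\ge K'Jw/2\ge KJw/6 .$$
For large $C$ this gives $M\ge KJw/12=\Omega(KDJ)$. ∎

**Proof of Corollary 3.2.** Run the protocol with each of the $2^\varrho$ seeds, following each run by the reports of Step 1. Output the first $\theta$ whose reports are each at most $K$ and sum to at most $2K$. Some seed qualifies, and any qualifying output has loss at most $2\epsilon$. Apply Theorem 3.1 with accuracy $2\epsilon$. ∎

## D The Proof of Theorem 4.1

In any $k$-dimensional normed space, a ball of radius $R$ has an $\eta$-net of size at most $(1+2R/\eta)^k$. Both algorithms start at $\theta_0=0$. Write $r_i=A\theta_i-b$, so that $\|r_0\|\le1$.

**Coordinator model.** Suppose $\|r_i\|\le R=0.9^i$. Fix an $R/(24K)$-net of the ball of radius $2R$ in $\mathbb R^D$. Each agent sends the net point nearest to $\nabla f_k(\theta_i)$. The server sums these points, rounds the sum to the net, and sends the result $g$ to every agent.

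Then $\|g-A^\top r_i\|\le R/12$. Everyone sets $\theta_{i+1}=\theta_i-0.8g$. Since $\|\mathbf I-0.8AA^\top\|\le0.8$,
$$\|r_{i+1}\|\le0.8R+0.8\cdot1.5\cdot R/12=0.9R .$$
Each round costs $O(KD\log K)$ bits, and $O(\log(1/\epsilon))$ rounds suffice.

**Blackboard model.** Each agent writes $\hat A_k$ with $\|\hat A_k-A_k\|\le1/(20\sqrt K)$, using $O(nD\log K)$ bits. Then $\|\hat A-A\|\le1/20$. The right inverse $\hat A^+$ has norm at most $1/0.45$, so $\|\mathbf I-A\hat A^+\|\le1/9$.

Suppose $\|r_i\|\le R=2^{-i}$. Each agent writes its block of $r_i$ to accuracy $R/(4\sqrt K)$, using $O(n\log K)$ bits. This gives $\hat r$ with $\|\hat r-r_i\|\le R/4$. Setting $\theta_{i+1}=\theta_i-\hat A^+\hat r$ yields
$$\|r_{i+1}\|\le R/9+(10/9)(R/4)\le R/2 .$$
Again $O(\log(1/\epsilon))$ rounds suffice. ∎
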